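# Sparse High-dimensional Multivariate Regression with Unknown Error Covariance: Oracle Inequality and Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhang et al. (2017) proved an oracle inequality for a weighted square-root LASSO whose criterion contains the true error precision matrix. We determine what becomes of this inequality when the covariance is unknown and unstructured, and the number $p$ of responses may far exceed the sample size $n$. We construct a convex estimator that needs no tuning beyond a confidence level, and we prove an oracle inequality for every covariance matrix. The noise enters through its eigenvalues, truncated at an explicit level. A matching lower bound identifies the minimax estimation error for every eigenvalue profile, up to a constant factor in the sample size. With $s$ nonzero coefficients and $r\le s$ latent factors, $r$ at most a small multiple of $n$, ignorance of the covariance adds a term of order $(r/n)\sqrt{p/n}$ to the usual squared error $s\log(ep/s)/n$.

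**Keywords.** Dantzig selector; High-dimensional responses; Latent factors; Minimax rate; Negative ridge regularization; Oracle inequality.

## 1 Introduction

Epigenetic studies regress a very large number of methylation markers on a few covariates, usually with a modest number of subjects. Most coefficients are expected to vanish. The errors are correlated, partly because of unmeasured variables such as cell composition. An estimator must therefore exploit sparsity, and it must also handle a covariance matrix that is too large to estimate.

The first task is well understood when the precision matrix $\Omega$ is known. Building on Bickel et al. (2009) and Belloni et al. (2011), Zhang et al. (2017, Theorem 1) bounded the squared error of a weighted square-root LASSO by a multiple of $s\log d/n$, where $d$ is the number of coefficients. The multiple depends on the ratio of the extreme penalty weights and on the compatibility factor and restricted eigenvalue of the whitened design. After whitening, the results of Bellec et al. (2018) and Derumigny (2018) give the optimal order $s\log(ed/s)/n$.

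Less is known about the second task. Rothman et al. (2010) and Sofer et al. (2014) estimate a sparse precision matrix. Zhang et al. (2017) do the same in their algorithm, using the method of Cai et al. (2011), but their theorem does not cover this step. The theory of Molstad (2022) allows an unstructured covariance but needs $n>p$. Kotekal and Gao (2023) found the minimax rate for equicorrelated noise. For latent factor models, Wang et al. (2017) assume factor eigenvalues of order $p$, and McKennan and Nicolae (2019) allow order $p/n$. These last two papers treat inference under confounding, with a fixed number of factors and bounded loadings.

We prove an oracle inequality that retains only the restricted eigenvalue condition on the unknown $\Omega$. It needs no sparsity of $\Omega$, eigengap, incoherence or upper bound on the eigenvalues of the covariance. It recovers the known-$\Omega$ rates as special cases. We also show that it is minimax optimal for every eigenvalue profile. To our knowledge, this minimax rate was not known even for a single factor with unknown loadings. One consequence is that no estimator that lacks knowledge of $\Omega$ can satisfy the inequality of Zhang et al. (2017) under its assumptions alone.

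Section 2 describes the model and the estimator. Section 3 states the results, Section 4 applies them to latent factor errors, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Estimation

Consider the model

$$Y_i=BX_i+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $B\in\mathbb R^{p\times q}$ and the $\epsilon_i$ are independent $N(0,\Sigma)$. The matrix $\Sigma$ is positive definite and unknown, and $\Omega=\Sigma^{-1}$. Let $Y$ and $X$ have rows $Y_i'$ and $X_i'$. We condition on $X$ and scale its columns $x_1,\dots,x_q$ so that $G=X'X/n$ has unit diagonal. Let $\mathcal S$ be the support of $B$, $s=|\mathcal S|\ge1$ and $d=pq$. We think of $q$ as fixed.

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a matrix are entrywise, while $\|\cdot\|$ is the Euclidean or operator norm. We write $\|u\|_{(k)}$ for the Euclidean norm of the $k\wedge p$ largest entries of $u\in\mathbb R^p$ in absolute value, and $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

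Let $A$ be a positive definite working precision matrix, chosen independently of the errors. It may be arbitrarily wrong, and the default is $A=I_p$. Given $\delta\in(0,1)$, the procedure is as follows.

**Step 0.** Put $m=\lfloor (n-q)/2\rfloor$. Choose $n\times m$ matrices $O_1,O_2$ such that the columns of $[O_1,O_2]$ are orthonormal and orthogonal to those of $X$. Set $Z=O_1'Y$ and $Z_*=O_2'Y$.

**Step 1.** Let $H=ZAZ'$ and, for $\tau>0$,

$$K_\tau=H+\{m\tau-\lambda_{\min}(H)\}I_m,\qquad W_\tau=A-AZ'K_\tau^{-1}ZA. \tag{2.2}$$

With $r_0=p\wedge(\lfloor m/4\rfloor+1)$ and $\hat\tau=\lambda_{r_0}(H)/m$, form the grids

$$\mathcal T=\{2^i\hat\tau:\ i\in\mathbb Z,\ |i|\le\lceil\log_2(np)\rceil\},\qquad \mathcal K=\{1,2,4,\dots\}\cap[1,p].$$

**Step 2.** Draw $M=\lceil 2q|\mathcal K||\mathcal T|/\delta\rceil$ independent points $(u_{b0},u_b)$ uniformly from the unit sphere of $\mathbb R\times\mathbb R^m$. Set

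$$t(k,\tau)=\max_{b\le M}\frac{\|W_\tau Z_*'u_b\|_{(k)}}{1-|u_{b0}|}.$$

**Step 3.** Let $\hat B$ minimize $\|\tilde B\|_1$ subject to

$$\|W_\tau(Y-X\tilde B')'x_l\|_{(k)}\le\sqrt n\,t(k,\tau)\qquad(k\in\mathcal K,\ \tau\in\mathcal T,\ l\le q). \tag{2.3}$$

This is a second-order cone program, and any least squares solution is feasible. Its size and the cost of Steps 0–2 are polynomial in $n$, $p$ and $1/\delta$. The estimator is unchanged if $A$ is multiplied by a positive number.

When $\rho=m\tau-\lambda_{\min}(H)\ne0$, we have $W_\tau=(A^{-1}+Z'Z/\rho)^{-1}$. This is a ridge-type precision matrix whose ridge parameter may be negative, in which case $W_\tau$ is indefinite. For that reason we constrain the score instead of penalizing a quadratic loss.

Several ingredients are borrowed. Step 0 is the rotation used by Sun et al. (2012), and Step 2 adapts rotation tests (Langsrud 2005). Step 3 is a Dantzig selector (Candès and Tao 2007), with constraints related to those of Chatterjee et al. (2014) and Lee et al. (2016). Negative ridge parameters were studied for prediction by Kobak et al. (2020) and Tsigler and Bartlett (2023), and our analysis uses the latter authors' splitting of the spectrum into a leading part and a tail. The eigenvalue correction of McKennan and Nicolae (2019) is similar in spirit to (2.2).

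## 3 Theoretical results

The prediction norm of the whitened design is $\|\Delta\|_{2,n}^2=\operatorname{tr}(\Delta'\Omega\Delta G)$. Up to normalization, it is the norm controlled in the proof of Zhang et al. (2017). With $\mathscr C(\xi,\mathcal S)=\{\Delta:\|\Delta_{\mathcal S^c}\|_1\le\xi\|\Delta_{\mathcal S}\|_1\}$, the compatibility factor and restricted eigenvalue are

$$\kappa(\xi,\mathcal S)=\inf_{0\neq\Delta\in\mathscr C(\xi,\mathcal S)}\frac{\sqrt s\,\|\Delta\|_{2,n}}{\|\Delta_{\mathcal S}\|_1},\qquad \mathrm{RE}(\xi,\mathcal S)=\inf_{0\neq\Delta\in\mathscr C(\xi,\mathcal S)}\frac{\|\Delta\|_{2,n}}{\|\Delta\|_2}.$$

The first lemma shows that the calibration is valid for every $\Sigma$.

**Lemma 1.** *With probability at least $1-\delta/2$, the true $B$ satisfies (2.3). On this event, $\hat B-B\in\mathscr C(1,\mathcal S)$.*

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\tilde\Sigma=A^{1/2}\Sigma A^{1/2}$. By scale invariance, we normalize $A$ in the analysis so that $\lambda_p=1$. For $\gamma\ge1$, let $\tilde\Sigma\wedge\gamma$ be the matrix obtained by replacing each eigenvalue $\lambda_j$ with $\lambda_j\wedge\gamma$, and put

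$$V_\gamma=A^{1/2}(\tilde\Sigma\wedge\gamma)A^{1/2}.$$

Let $\omega_k^2(\gamma)=E\|g\|_{(k)}^2$ for $g\sim N(0,V_\gamma)$. Let $\phi_k(\gamma)$ be the maximum of $u'V_\gamma u$ over unit vectors with at most $k$ nonzero entries. Define

$$L=\log\{eq\log(enp)/\delta\},\qquad R_k(\gamma)=\omega_k^2(\gamma)+L\phi_k(\gamma).$$

Fix $0<\theta\le\mathrm{RE}(1,\mathcal S)$. We call $\gamma\ge1$ *admissible* if

$$\sum_{j=1}^p\min(\lambda_j/\gamma,1)^2\le m/4\qquad\text{and}\qquad q\,\omega_s^2(\gamma)\le m\theta^2\gamma. \tag{3.1}$$

Every sufficiently large $\gamma$ is admissible, so (3.1) does not restrict $\Sigma$. The next lemma shows that one of the matrices $W_\tau$ preserves sparse signals while truncating the noise spectrum at $\gamma$.

**Lemma 2.** *Let $m\ge C$ and let $\gamma$ be admissible. There are i.i.d. centered Gaussian vectors $v_1,\dots,v_m$, which are functions of $Z$ and have covariance $\preceq V_\gamma$, such that the following holds. With probability at least $1-Ce^{-cm}$, some $\tau\in\mathcal T$ determined by $Z$ satisfies*

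$$\operatorname{tr}(\Delta'W_\tau\Delta G)\ge\tfrac14\|\Delta\|_{2,n}^2\quad\text{for all }\Delta\in\mathscr C(1,\mathcal S), \tag{3.2}$$

$$W_\tau\Sigma W_\tau\preceq C\Big(V_\gamma+\frac1m\sum_{i=1}^m v_iv_i'\Big). \tag{3.3}$$

These two lemmas lead to the oracle inequality.

**Theorem 1.** *There are absolute constants $C_0$ and $C$ such that, if $m\ge C_0L$ and $\gamma$ is admissible, then with probability at least $1-\delta$,*

$$\theta\|\hat B-B\|_2\le\|\hat B-B\|_{2,n}\le\frac{C}{\sqrt n}\min\left\{\frac{\sqrt{sR_1(\gamma)}}{\kappa(1,\mathcal S)},\ \frac{\sqrt{qR_s(\gamma)}}{\theta}\right\}. \tag{3.4}$$

To make the bound explicit, define for $a_1\ge\dots\ge a_p>0$ and $k\le p$

$$\Psi_k(a)=\sum_{j\le k}a_j+\max_{k\le j\le p}\,a_j\,k\log(ej/k).$$

**Lemma 3.** *If $a$ dominates, term by term, either the ordered diagonal entries or the eigenvalues of $V_\gamma$, then $\omega_k^2(\gamma)\le9\Psi_k(a)$.*

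**Remark 1.** Take $A=\Omega$, with $\Omega_{jj}\le1$ and $s\le p$. Then $V_\gamma=\Omega$, and the first bound in (3.4) is at most $C\sqrt{s(\log p+L)/n}/\kappa(1,\mathcal S)$. For $p\ge\log n$ and $\delta$ a fixed negative power of $d$, this is the bound of Zhang et al. (2017), with a smaller cone and without the weight ratio. The second bound has the optimal leading term $s\log(ep/s)$. If $A$ is correct only to within a factor, say $\lambda_1\le K$, then $V_\gamma\preceq K^2\Omega$ and these bounds grow by at most the factor $K$.

For the default working matrix, a condition on the eigenvalues alone suffices.

**Corollary 1.** *Let $A=I_p$, $\lambda_p(\Sigma)=1$ and $x=m\theta^2/(4q)$. Suppose that $m\ge C_0L$, $x\ge L$, and $\gamma\ge 1$ satisfies $\sum_j\min(\lambda_j/\gamma,1)^2\le x$. Then, with probability at least $1-\delta$,*

$$\theta^2\|\hat B-B\|_2^2\le\|\hat B-B\|_{2,n}^2\le\frac{Cq\,R_s(\gamma)}{n\theta^2}.$$

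We now show that the truncation level is the right one. Fix any profile $\ell_1\ge\dots\ge\ell_p\ge2$, and let $s$ now denote an upper bound on the support size. Let $\mathcal P$ be the set of pairs $(B,\Sigma)$ with

$$|\mathcal S|\le s,\qquad \mathrm{RE}(\xi,\mathcal S)\ge\theta,\qquad \lambda_p(\Sigma)=1,\qquad \lambda_j(\Sigma)\le\ell_j\quad(j\le p),$$

where $\mathrm{RE}=\infty$ if $B=0$. For $x>0$, define

$$\gamma(x)=\min\Big\{\gamma\ge1:\sum_{j}\min(\ell_j/\gamma,1)^2\le x\Big\},$$

$$\mathcal R(x)=\frac{\Psi_s(\ell\wedge\gamma(x))+\{\ell_1\wedge\gamma(x)\}\log(1/\delta)}{x}.$$

**Theorem 2.** *There is an absolute constant $c_1>0$ such that the following holds. Let $\xi\ge1$, $1\le s\le c_1p/\xi^2$ and $0<\theta\le c_1\lambda_{\min}(G)^{1/2}$. There is a constant $C_1$, depending only on $(q,\theta)$, such that whenever*

$$e^{-n/C_1}\le\delta\le\min\{1/100,\ 1/\log(enp)\},$$

*we have:*

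*(a) the estimator $\hat B$ with $A=I_p$ satisfies* $\ \sup_{\mathcal P}P\{\|\hat B-B\|_2^2>\mathcal R(n/C_1)\}\le\delta$;

*(b) every estimator $\tilde B$ satisfies* $\ \sup_{\mathcal P}P\{\|\tilde B-B\|_2^2\ge\mathcal R(C_1n)\}>\delta$.

**Remark 2.** The estimator in (a) uses none of $s$, $\ell$, $\xi$ and $\theta$, whereas the estimator in (b) may use all of them. Every $\Sigma$ in the class has $\Omega\preceq I_p$. Hence, if $\Omega$ were known, Theorem 1 with $A=\Omega$ would give the rate $\{s\log(ep/s)+\log(1/\delta)\}/n$ on $\mathcal P$ for every profile. Any excess over that rate is the cost of not knowing the covariance.

## 4 Application to latent factor errors

Suppose the errors consist of $r$ latent factors and a well-conditioned remainder. This corresponds to $\ell_1=\dots=\ell_r$ and $\ell_j=2$ for $j>r$. Let $p\ge n$ and $1\le r\le n/(2C_1)$. For $\gamma\ge1$,

$$p/\gamma^2\le\sum_j\min(\ell_j/\gamma,1)^2\le r+4p/\gamma^2.$$

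Therefore $\gamma(x)\asymp\sqrt{p/n}$ for $n/C_1\le x\le C_1n$, and the two bounds in Theorem 2 have the same order. Up to constants depending on $(q,\theta)$, the minimax squared error is

$$\frac{s\log(ep/s)}{n}+\min\Big(\ell_1,\sqrt{\frac pn}\Big)\,\frac{(r\wedge s)\log(e+r/s)+\log(1/\delta)}{n}. \tag{4.1}$$

Thus arbitrarily strong factors cost no more than factors of strength $\sqrt{p/n}$. This is the order of the spiked eigenvalue threshold of Baik et al. (2005), and it lies well below $p/n$.

The cost can be decisive. With $r=s=1$, $p=n^3$ and $\ell_1\ge n$, the minimax error does not tend to zero, although it is of order $(\log n)/n$ when $\Omega$ is known and $\delta=1/n$.

The estimator also adapts to favorable loadings. Let $P$ project onto the leading $r$ eigenvectors, so that $V_\gamma\preceq2I+\gamma P$. If $\max_jP_{jj}\lesssim\sqrt{n/p}$, then $V_\gamma$ has a bounded diagonal for $\gamma\asymp\sqrt{p/n}$. Corollary 1 then gives squared error of order $s\{\log(ep/s)+L\}/n$, whatever the factor strengths.

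## 5 Concluding remarks

We have obtained an oracle inequality for an arbitrary unknown covariance and shown that its rate is minimax optimal over every spectral class considered in Theorem 2.

The results have some limits. They concern a new estimator, and not the plug-in square-root LASSO. They use Gaussian errors, as does the probability bound of Zhang et al. (2017), and they require $n-q\gtrsim L$. The lower bound is for the $\ell_2$ error, so the minimax prediction error over unrestricted estimators remains open. We have not optimized the constants or the dependence on $q$ and $\theta$, and we make no claim about numerical performance.

## Appendix

We first collect some standard facts.

**Lemma 4.** *Let $T$ have $k$ independent $N(0,\Gamma)$ rows, and let $g\sim N(0,\Gamma)$.*

*(i) With probability at least $1-2e^{-k}$,*

$$\|TT'-\operatorname{tr}(\Gamma)I_k\|\le8\sqrt{k\operatorname{tr}\Gamma^2}+16k\|\Gamma\|.$$

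*(ii) The singular values of a standard Gaussian $k\times j$ matrix, $j\le k$, lie in $[\sqrt k-\sqrt j-t,\ \sqrt k+\sqrt j+t]$ with probability at least $1-2e^{-t^2/2}$.*

*(iii) For a bounded set $\mathcal U$, with probability at least $1-e^{-k/2}$,*

$$\sup_{u\in\mathcal U}\|Tu\|\le E\sup_{u\in\mathcal U}g'u+2\sqrt k\sup_{u\in\mathcal U}\|\Gamma^{1/2}u\|.$$

For (i), apply Lemma 1 of Laurent and Massart (2000), with deviation parameter $4k$, at each point of a $1/4$-net of the sphere of size at most $9^k$. Part (ii) is Theorem II.13 of Davidson and Szarek (2001). Part (iii) is the Chevet–Gordon inequality (Gordon 1985) followed by Gaussian concentration.

Separating the $s$ largest entries of $g$ from the others gives the deterministic bound

$$g'u\le\|g\|_{(s)}\,|u|_s,\qquad\text{where }|u|_s=\|u\|+\|u\|_1/\sqrt s. \tag{A.1}$$

**Proof of Lemma 1.** Fix $l$ and put $\zeta=(Y-XB')'x_l/\sqrt n$. The vector $\zeta$ and the rows of $Z$ and $Z_*$ are independent $N(0,\Sigma)$. Condition on $Z$, fix $(k,\tau)$, and consider the seminorm $\mathcal N(v)=\|W_\tau v\|_{(k)}$.

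Let $D$ be the matrix obtained by placing $\zeta'$ above $Z_*$. Write $\bar u_0=e_1$ and $\bar u_b=(u_{b0},u_b)$. If $O$ is an independent Haar orthogonal matrix, then $(D'\bar u_b)_{b=0}^M$ has the same law as $(D'O\bar u_b)_{b=0}^M$. The vectors $O\bar u_0,\dots,O\bar u_M$ are i.i.d. uniform and independent of $D$. Hence $(D'\bar u_b)_{b=0}^M$ is exchangeable.

With probability at least $M/(M+1)$, some $b\ge1$ therefore satisfies

$$\mathcal N(\zeta)\le\mathcal N(D'\bar u_b)\le|u_{b0}|\,\mathcal N(\zeta)+\mathcal N(Z_*'u_b).$$

This implies $\mathcal N(\zeta)\le t(k,\tau)$. A union bound over $(k,\tau,l)$ proves that $B$ is feasible with the stated probability. In that case $\|\hat B\|_1\le\|B\|_1$, which gives the cone condition. □

**Proof of Lemma 2.**

*Step 1: reduction.* We have $\gamma\ge\lambda_{r_0}$. This is clear if $r_0=p$, and otherwise it follows from (3.1) and $r_0>m/4$.

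If $\gamma>p\lambda_{r_0}$, replace $\gamma$ by $p\lambda_{r_0}$, which can only decrease $V_\gamma$. Call this the *capped case*. In that case $\sum_j\min(\lambda_j/\gamma,1)\le r_0\le m$, and (3.1) will not be used again. We now have $\lambda_{r_0}\le\gamma\le p\lambda_{r_0}$ in either case.

Let $P$ project onto the eigenvectors of $\tilde\Sigma$ with eigenvalue greater than $\gamma$. Its rank $h$ is less than $r_0$. Put

$$\tilde Z=ZA^{1/2},\qquad Z_1=\tilde ZP,\qquad Z_2=\tilde Z(I-P),\qquad \Sigma_2=\tilde\Sigma(I-P).$$

Then $\|\Sigma_2\|\le\gamma$ and $\operatorname{tr}\Sigma_2^2\le m\gamma^2$. In the capped case we also have $\operatorname{tr}\Sigma_2\le m\gamma$. Let $v_i'$ be the rows of $Z_2A^{1/2}$. Their covariance is $A^{1/2}\Sigma_2A^{1/2}\preceq V_\gamma$.

*Step 2: a good event.* The bounds in this step hold simultaneously with probability at least $1-Ce^{-cm}$.

Write $H=\sum_j\lambda_jf_jf_j'$, where the $f_j\sim N(0,I_m)$ are the independent standardized scores of $\tilde Z$ along the eigenvectors of $\tilde\Sigma$. By Lemma 4(ii), the singular values of $[f_1,\dots,f_{r_0}]$ lie in $[\sqrt m/4,\,2\sqrt m]$. The same then holds for $F=[f_1,\dots,f_h]$. Also $\|[f_1,\dots,f_p]\|\le2\sqrt m+\sqrt p$. It follows that

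$$\lambda_{r_0}/16\le\hat\tau\le9p\lambda_{r_0}.$$

For $n\ge C$, the smallest element of $\mathcal T$ is thus below $3600\gamma$ and the largest is above it. Let $\tau$ be the first element that is at least $3600\gamma$, so that $3600\gamma\le\tau\le7200\gamma$.

Applying Lemma 4(i) to $Z_2$ and to $Z_2\Sigma_2^{1/2}$ gives

$$\|Z_2Z_2'-\operatorname{tr}(\Sigma_2)I\|\le24m\gamma,\qquad\|Z_2\Sigma_2^{1/2}\|\le5\sqrt m\,\gamma. \tag{A.2}$$

We also have, for all $u\in\mathbb R^p$,

$$\|Z_2A^{1/2}u\|^2\le25m\gamma\Big\{\|(I-P)A^{1/2}u\|^2+\frac{\theta^2}{q}|u|_s^2\Big\}. \tag{A.3}$$

In the capped case this follows from (A.2), which gives $\|Z_2\|^2\le25m\gamma$. Otherwise, apply Lemma 4(iii) to $Z_2A^{1/2}$ and the unit ball of the norm

$$u\mapsto\sqrt{m\gamma}\,\|(I-P)A^{1/2}u\|+\omega_s(\gamma)|u|_s.$$

By (A.1) the expected supremum is at most $1$, and the radius term is at most $2$. Hence $\|Z_2A^{1/2}u\|$ is at most three times this norm. Squaring and using the second condition in (3.1) gives (A.3).

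Write $K=K_\tau=Z_1Z_1'+J$, where $J=Z_2Z_2'+\{m\tau-\lambda_{\min}(H)\}I$. Since $Z_1$ has rank less than $m$, $\lambda_{\min}(H)$ lies between the extreme eigenvalues of $Z_2Z_2'$. By (A.2), $\|J-m\tau I\|\le48m\gamma$. Thus

$$\tfrac12m\tau I\preceq J\preceq\tfrac32m\tau I,\qquad K\succeq Z_1Z_1',\qquad K\succeq m\tau I, \tag{A.4}$$

the last relation being immediate from (2.2). Put $\tilde W=I-\tilde Z'K^{-1}\tilde Z$, so that $W_\tau=A^{1/2}\tilde WA^{1/2}$.

*Step 3: proof of (3.2).* Let $w=A^{1/2}u$, $w_1=Pw$ and $w_2=w-w_1$. Minimizing a quadratic in $\alpha\in\mathbb R^m$ and using (A.4), we get

$$\begin{aligned}
w'\tilde Ww&=\min_\alpha\big\{\|w_1-Z_1'\alpha\|^2+\|w_2\|^2-2\alpha'Z_2w+\alpha'J\alpha\big\}\\
&\ge\min_\alpha\Big\{\|w_1-Z_1'\alpha\|^2+\frac{m\tau}4\|\alpha\|^2\Big\}+\|w_2\|^2-\frac4{m\tau}\|Z_2w\|^2.
\end{aligned}$$

Since $\tilde\Sigma\succeq I$ and $\|F\|\le2\sqrt m$,

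$$\|\tilde\Sigma^{-1/2}w_1\|\le\|w_1-Z_1'\alpha\|+2\sqrt m\,\|\alpha\|.$$

As $\tau\ge16$, the last minimum is at least $w_1'\tilde\Sigma^{-1}w_1/2$. Also $\|w_2\|^2\ge w_2'\tilde\Sigma^{-1}w_2$ and $w'\tilde\Sigma^{-1}w=u'\Omega u$. Together with (A.3) and $100\gamma/\tau\le1/36$, this yields

$$u'W_\tau u\ge\tfrac12u'\Omega u-\frac{\theta^2}{36q}|u|_s^2. \tag{A.5}$$

Apply (A.5) to the columns $u_1,\dots,u_q$ of $\Delta G^{1/2}$. Because $\|G\|\le q$, we have $\sum_l\|u_l\|^2\le q\|\Delta\|_2^2$. The rows of $G^{1/2}$ have unit length, so Minkowski's inequality gives $(\sum_l\|u_l\|_1^2)^{1/2}\le\|\Delta\|_1$. On the cone, $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. Hence

$$\sum_l|u_l|_s^2\le9q\|\Delta\|_2^2\le9q\|\Delta\|_{2,n}^2/\theta^2.$$

Summing (A.5) over $l$ proves (3.2).

*Step 4: proof of (3.3).* Hold $Z$ fixed and let $z\sim N(0,I_p)$. Put $\zeta=\tilde\Sigma^{1/2}z$, $\zeta_1=P\zeta$, $\zeta_2=\zeta-\zeta_1$ and $\alpha=K^{-1}\tilde Z\zeta$. Then

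$$\tilde W\zeta=(\zeta_1-Z_1'\alpha)+\zeta_2-Z_2'\alpha. \tag{A.6}$$

Let $z_1\in\mathbb R^h$ contain the coordinates of $z$ along the leading $h$ eigenvectors. Set $\alpha_0=F(F'F)^{-1}z_1$, with $\alpha_0=0$ if $h=0$. Then $Z_1'\alpha_0=\zeta_1$ and $\|\alpha_0\|\le4\|z\|/\sqrt m$.

Since $\tilde Z\zeta=Z_1Z_1'\alpha_0+Z_2\zeta_2$, we have $\alpha=\alpha_0+K^{-1}y$ with $y=Z_2\zeta_2-J\alpha_0$. By (A.2) and (A.4), $\|y\|\le7\sqrt m\,\tau\|z\|$. Therefore

$$\|\alpha\|\le\frac{11\|z\|}{\sqrt m},\qquad\|\zeta_1-Z_1'\alpha\|^2=\|Z_1'K^{-1}y\|^2\le y'K^{-1}y\le49\tau\|z\|^2.$$

Both $\alpha$ and $\zeta_1-Z_1'\alpha$ are linear in $z$, and the latter lies in the range of $P$. Their covariances are thus at most $121I/m$ and $49\tau P$. By (A.6),

$$\tilde W\tilde\Sigma\tilde W\preceq3\,(49\tau P+\Sigma_2+121Z_2'Z_2/m).$$

Now use $\tau\le7200\gamma$ and $\gamma P+\Sigma_2=\tilde\Sigma\wedge\gamma$, and multiply by $A^{1/2}$ on both sides. □

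**Proof of Theorem 1.** Let $\mathcal E$ be the event of Lemma 2, and let $\tau$ be the grid point it provides. We first bound $t(k,\tau)$. By Gaussian concentration, a centered Gaussian vector $g$ with covariance $\preceq V_\gamma$ satisfies

$$P\{\|g\|_{(k)}>\mu\}\le e^{-x},\qquad\text{where }\mu=\omega_k(\gamma)+\sqrt{2x\phi_k(\gamma)}.$$

Given $Z$ and $u_b$, the vector $W_\tau Z_*'u_b$ is centered Gaussian with covariance $\preceq W_\tau\Sigma W_\tau$. On $\mathcal E$, (3.3) and Anderson's (1955) inequality show that its norm $\|\cdot\|_{(k)}$ is conditionally stochastically dominated by that of

$$C\Big(g+m^{-1/2}\sum_iz_iv_i\Big).$$

Here $g\sim N(0,V_\gamma)$ and $z\sim N(0,I_m)$ are independent of each other and of $Z$.

Now integrate over $Z$ and condition on $z$ instead. The second summand is then Gaussian with covariance $\preceq(\|z\|^2/m)V_\gamma$, and $P(\|z\|>2\sqrt m)\le e^{-m/2}$. Hence

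$$P\big(\mathcal E\cap\{\|W_\tau Z_*'u_b\|_{(k)}>3C\mu\}\big)\le2e^{-x}+e^{-m/2}.$$

Also $P(|u_{b0}|>1/2)\le2e^{-m/8}$ and $\log(M/\delta)\le CL$.

Let $k_s$ be the largest element of $\mathcal K$ not exceeding $s$. Take $x$ to be a large multiple of $L$ and $C_0$ large. A union bound shows that, with probability at least $1-\delta$, the events of Lemmas 1 and 2 hold together with

$$t(1,\tau)\le C\sqrt{R_1(\gamma)},\qquad t(k_s,\tau)\le C\sqrt{R_s(\gamma)}.$$

Put $\Delta=\hat B-B$. Both $\hat B$ and $B$ satisfy (2.3), so $\|W_\tau\Delta Ge_l\|_{(k)}\le2t(k,\tau)/\sqrt n$. By (3.2),

$$\tfrac14\|\Delta\|_{2,n}^2\le\sum_{l\le q}(\Delta e_l)'W_\tau\Delta Ge_l.$$

Taking $k=1$, the right side is at most

$$\frac{2t(1,\tau)}{\sqrt n}\|\Delta\|_1\le\frac{4\sqrt s\,t(1,\tau)}{\sqrt n\,\kappa(1,\mathcal S)}\|\Delta\|_{2,n}.$$

Using instead (A.1) and $\|\cdot\|_{(s)}\le\sqrt2\|\cdot\|_{(k_s)}$, it is at most

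$$\frac{2\sqrt2\,t(k_s,\tau)}{\sqrt n}(\sqrt q+2)\|\Delta\|_2.$$

Since $\theta\|\Delta\|_2\le\|\Delta\|_{2,n}$ on the cone, (3.4) follows. □

**Proof of Lemma 3.** For $z\ge0$, we have $\|g\|_{(k)}^2\le kz+\sum_j(g_j^2-z)_+$. The function $\psi(v)=E(v\chi_1^2-z)_+$ is convex and nondecreasing. The diagonal of a symmetric matrix is a doubly stochastic transform of its eigenvalues. Under either hypothesis, therefore,

$$\omega_k^2(\gamma)\le kz+\sum_j\psi(a_j).$$

We have $\psi(v)\le v$, and the inequality $y_+\le e^y$ gives $\psi(v)\le4\sqrt2\,ve^{-z/(4v)}$. Choose $z=8\max_{j\ge k}a_j\log(ej/k)$. Then

$$\sum_{j>k}\psi(a_j)\le4\sqrt2\,a_k\sum_{j>k}\Big(\frac{k}{ej}\Big)^2\le ka_k.$$

Thus $\omega_k^2(\gamma)\le kz+\sum_{j\le k}a_j+ka_k\le9\Psi_k(a)$. □

**Proof of Corollary 1.** Since $\Omega\preceq I$, we have $\theta\le1$ and $x\le m/4$. Put $\gamma'=\max\{\gamma,\omega_s^2(\gamma)/x\}$. At most $x$ eigenvalues exceed $\gamma$, so $V_{\gamma'}\preceq V_\gamma+\gamma'P$ for a projection $P$ of rank at most $x$. Hence

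$$\omega_s^2(\gamma')\le2\omega_s^2(\gamma)+2\gamma'x\le4\gamma'x,$$

which shows that $\gamma'$ is admissible. If $\gamma'>\gamma$, then $R_s(\gamma')\le4\gamma'x+L\gamma'\le5\omega_s^2(\gamma)$. In either case $R_s(\gamma')\le5R_s(\gamma)$. Apply Theorem 1 with $\gamma'$. □

**Proof of Theorem 2(a).** If $B=0$, Lemma 1 gives $\hat B=0$ with probability at least $1-\delta$. Otherwise apply Corollary 1 with $\gamma=\gamma(x)$, where $x=m\theta^2/(4q)$. We have $L\le1+\log q+2\log(1/\delta)$ and $n\ge C_1\log(1/\delta)$. So for large $C_1$ the hypotheses hold, and $x\ge n/C_1$.

The quantity $R_k$ increases with $k$, and Lemma 3 gives

$$R_s(\gamma)\le9\Psi_s(\ell\wedge\gamma)+L(\ell_1\wedge\gamma).$$

Since $\gamma\le\gamma(n/C_1)$, the claim follows for $C_1$ large enough. □

**Proof of Theorem 2(b).** Put $N=20000n$, $\gamma=\gamma(2N)$ and $a_j=\ell_j\wedge\gamma$. It suffices to prove the lower bound with $\mathcal R(C_1n)$ replaced by

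$$c\{\Psi_s(a)+a_1\log(1/\delta)\}/n. \tag{A.7}$$

Only the first column $\beta$ of $B$ will be nonzero. After a rotation of the subjects, the data are $n$ independent $N(0,\Sigma)$ rows, the first of which is shifted by $\sqrt n\beta$.

Assume until the last paragraph that $p>2N$. Then $\gamma>2$, $a_j\ge2$ and $\sum_ja_j^2=2N\gamma^2$. We construct a random $\Sigma$ under which the signal coordinates have large noise. This noise can be predicted from the other coordinates when $\Sigma$ is known, but the predictor cannot be learned from $n$ subjects.

*Step 1: two priors on $\Sigma$.* For each integer $g\ge0$ with $2^gN\le p$, put $b_g=a_{2^gN}$ and $k_g=1000\cdot2^gn$. Since $\sum_ja_j^2\le N\gamma^2+\sum_g2^gNb_g^2$,

$$\sum_g2^gb_g^2\ge\gamma^2. \tag{A.8}$$

For each $g$, take an auxiliary *block* $\mathbb R^{2k_g}$ and a $2k_g\times k_g$ matrix $Q_g$ with independent $N(0,1/k_g)$ entries.

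A *group* consists of $h$ signal coordinates, variances $d_j\le\bar d$ for these coordinates, and a set $\mathcal I$ of blocks. We use two arrangements:

- Prior I has one group, with $h=n$, $d_j=a_j$, $\bar d=\gamma$, and all the blocks.
- Prior II has one group for each $g$, with $h=2^gn$, $d_j=\bar d=b_g$ and $\mathcal I=\{g\}$.

Every group has $h\ge n$ and $b_g\le\bar d$ for $g\in\mathcal I$. Using (A.8) for Prior I, every group also satisfies

$$\Lambda:=\sum_{g\in\mathcal I}k_gb_g^2\ge1000\,h\bar d^{\,2}. \tag{A.9}$$

For each group, let $D=\operatorname{diag}(d_j)$. Let $U$ map $\mathbb R^h$ into the sum of the group's blocks, with independent entries that are $N(0,b_g^2/\Lambda)$ in block $g$. The group contributes the vector

$$\Big(D^{1/2}f,\ \ UD^{1/2}f+\big(\sqrt{b_g}\,Q_g\tilde f_g\big)_{g\in\mathcal I}\Big),$$

where $f$ and the $\tilde f_g$ are independent standard Gaussian vectors. Let $\nu$ be the concatenation of these vectors over independent groups.

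There are at most $p/10000$ signal coordinates, and we identify them with the first coordinates of $\mathbb R^p$. The blocks have total dimension at most $p/5$. By Kashin's (1977) theorem, they can be embedded isometrically in a subspace of the last $\lceil p/2\rceil$ coordinates on which $\|y\|_1\ge c\sqrt p\,\|y\|$. Let $\Gamma$ be the covariance of the embedded $\nu$, given the matrices $U$ and $Q_g$. Set

$$\Sigma=I_p+\Gamma/49.$$

*Step 2: membership in $\mathcal P$.* By (A.9), each column of $U$ has a covariance with trace $2$ and norm at most $1/(1000h)$. Let $\Pi$ project onto the orthogonal complement of the ranges of the $Q_g$. Given the $Q_g$, each column of $\Pi U$ has a covariance with trace $1$ and the same norm bound.

Lemma 4(i) and (ii) show that, with probability at least $1-Ce^{-n}$, all groups and blocks satisfy

$$\|U\|^2\le3,\qquad U'\Pi U\succeq\tfrac12I,\qquad\|Q_g\|\le4. \tag{A.10}$$

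Assume (A.10). Write $\Gamma=\Gamma_*+\sum_g\Gamma_g$, where the $\Gamma_g$ have orthogonal ranges, $\|\Gamma_g\|\le20b_g$ and $\operatorname{rank}\Gamma_g\le2k_g$. Under Prior I, $\Gamma_*$ is the contribution of $f$; it has rank $n$ and $\lambda_j(\Gamma_*)\le4a_j$. Under Prior II, $\Gamma_*=0$.

For $j\le N$, we get $\lambda_j(\Gamma)\le4a_j+20b_0\le24a_j$. For $2^{g-1}N<j\le2^gN$ with $g\ge1$, the matrix $\Gamma_*+\Gamma_0+\dots+\Gamma_{g-1}$ has rank at most $n+2000\cdot2^gn<j$. The remaining sum is zero or has norm at most $20b_g\le20a_j$. Hence

$$\lambda_j(\Sigma)\le1+a_j/2\le\ell_j\qquad\text{for all }j.$$

Since $\Gamma$ is singular, $\lambda_p(\Sigma)=1$.

Let $w$ lie in the range of $\Gamma$, with signal part $x$ and block part $y$. By (A.10), $\|y\|^2\ge\|x\|^2/2$, and so $\|w\|_1\ge c\sqrt p\,\|w\|$. Decompose any $u\in\mathbb R^p$ as $w+w^\perp$ along this range and its orthogonal complement. Then $\|w^\perp\|^2\le u'\Omega u$ and $\|w\|_1\le\|u\|_1+\sqrt p\,\|w^\perp\|$. Therefore

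$$\|u\|\le C\sqrt{u'\Omega u}+C\|u\|_1/\sqrt p.$$

Apply this to the columns of $\Delta\in\mathscr C(\xi,\mathcal S)$, where $|\mathcal S|\le s$. Since $\|\Delta\|_1\le2\xi\sqrt s\,\|\Delta\|_2$, the last term can be absorbed when $c_1$ is small. This gives

$$\mathrm{RE}(\xi,\mathcal S)\ge c\lambda_{\min}(G)^{1/2}\ge\theta.$$

Thus, on (A.10), $(B,\Sigma)\in\mathcal P$ for every $B$ with at most $s$ nonzero entries.

*Step 3: a more informative experiment.* Let $\beta$ be supported on the signal coordinates, and write $\eta_j=7\sqrt{n/d_j}\,\beta_j$. Let $F$ and $\tilde F_g$ have as rows the vectors $f$ and $\tilde f_g$ of the $n$ subjects. By Lemma 4(ii), with probability at least $1-Ce^{-n}$,

$$\tilde F_g\tilde F_g'\succeq(k_g/2)I_n\qquad\text{for all }g.$$

Condition on any such $(\tilde F_g)$ and integrate out the $Q_g$. The columns of $\sqrt{b_g}\tilde F_gQ_g'$ are then independent centered Gaussian vectors with covariance $\succeq(b_g/2)I_n$.

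Consequently, the data can be generated by linear maps and the addition of independent noise from the following observations, which are independent across groups:

$$F+e_1\eta',\qquad y_l=Fw_l+z_l. \tag{A.11}$$

Here $l$ runs over the coordinates of the group's blocks, and $z_l\sim N(0,I_n)$. For $l$ in block $g$, the unobserved vector $w_l$ equals $\sqrt{2/b_g}\,D^{1/2}U'e_l$. The $w_l$ are independent centered Gaussian vectors with covariance $\Xi_l\preceq\sigma_lI$, where $\sigma_l=2b_g\bar d/\Lambda$. By (A.9),

$$\sum_l\sigma_l^2=\frac{8\bar d^{\,2}}{\Lambda}\le\frac{8}{1000h}.$$

Let $P_\eta$ be the law of (A.11). We claim that, if $\eta$ and $\tilde\eta$ differ only in one group, of size $h$, then

$$\mathrm{KL}(P_\eta,P_{\tilde\eta})\le\|\eta-\tilde\eta\|^2\qquad\text{whenever }\|\eta-\tilde\eta\|^2\le h. \tag{A.12}$$

The law of rows $2,\dots,n$ does not depend on $\eta$. Given these rows, the $w_l$ are independent $N(\mu_l,S_l)$ with $S_l\preceq\sigma_lI$. Writing $F_-$ for the corresponding rows of $F$,

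$$E\mu_l\mu_l'=E\big[\Xi_lF_-'(I+F_-\Xi_lF_-')^{-1}F_-\Xi_l\big]\preceq n\sigma_l^2I.$$

Put $v=\eta-\tilde\eta$. The first row $f+\eta$ of $F+e_1\eta'$ contributes $\|v\|^2/2$ to the divergence. Given this row as well, the first entries of the $y_l$ are independent $N(\mu_l'f,\,1+f'S_lf)$ under $P_\eta$. Under $P_{\tilde\eta}$, the same holds with $f+v$ in place of $f$.

For variances $s_1,s_2\ge1$, the inequality $t-1-\log t\le(t-1)^2/t$ gives

$$\mathrm{KL}\{N(m_1,s_1),N(m_2,s_2)\}\le\tfrac12(m_1-m_2)^2+\tfrac12(s_1-s_2)^2.$$

In our case $E(\mu_l'v)^2\le n\sigma_l^2\|v\|^2$ and

$$E(2f'S_lv+v'S_lv)^2\le\sigma_l^2(4\|v\|^2+\|v\|^4).$$

By the chain rule,

$$\mathrm{KL}(P_\eta,P_{\tilde\eta})\le\frac{\|v\|^2}2\Big\{1+\frac{8(n+4+\|v\|^2)}{1000h}\Big\}\le\|v\|^2.$$

This proves (A.12).

*Step 4: three testing bounds.* The squared error is at least $\sum_jd_j(\hat\eta_j-\eta_j)^2/(49n)$, where $\hat\eta$ is the induced estimate of $\eta$. In experiment (A.11), we draw $\eta$ uniformly from one of three finite sets. The testing inequalities used here can be found in Tsybakov (2009, Chapter 2).

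(i) Let $\mathcal J$ be a set of at most $s$ signal coordinates, and let $\eta\in\{0,1/3\}^{\mathcal J}$. By (A.12) and Pinsker's inequality, rounding $\hat\eta_j$ gives the wrong value with probability at least $1/3$. The $d_j$-weighted fraction of wrong values therefore has mean at least $1/3$, so it is at least $1/6$ with probability at least $1/5$. On that event, the squared error is at least $c\sum_{j\in\mathcal J}d_j/n$.

(ii) Suppose that one group contains $h'\ge e^{10}s$ coordinates with $d_j\ge d_0$. By Massart (2007, Lemma 4.10), there are at least $\exp\{0.233\,s\log(h'/s)\}$ subsets of size $s$ whose pairwise Hamming distances exceed $s/2$. Let $\eta$ be the indicator of one of them, multiplied by $\sqrt{\log(h'/s)/50}$. All squared distances are at most $s\log(h'/s)/25\le h'$. By (A.12) and Fano's inequality, the squared error is at least $cd_0s\log(h'/s)/n$ with probability at least $1/2$.

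(iii) Under Prior I, let $\eta$ be $0$ or $\sqrt{\log\{1/(12\delta)\}}\,e_1$. By (A.12) and the Bretagnolle–Huber inequality, every test errs with probability at least $e^{-\mathrm{KL}}/4\ge3\delta$. With at least that probability, the squared error is at least $ca_1\log(1/\delta)/n$.

Each of these probabilities is at least $3\delta$. Subtracting the probabilities of the exceptional events in Steps 2 and 3 leaves at least $3\delta-Ce^{-n}$, which exceeds $\delta$ for large $C_1$. Hence each error bound holds with probability greater than $\delta$ at some point of $\mathcal P$.

*Step 5: assembling the bound.* Bound (iii) gives the last term of (A.7). Next,

$$\sum_{j\le s}a_j\le20000\Big(\sum_{j\le s\wedge n}a_j+\sum_{g:\,2^gN<s}2^gn\,b_g\Big).$$

The first sum is obtained from (i) under Prior I. The second is obtained from (i) under Prior II, because the groups involved have at most $2ns/N\le s$ coordinates in total.

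It remains to obtain $a_js\log(ej/s)$ for $s\le j\le p$. If $j\le Cs$, this term is at most a constant multiple of $\sum_{i\le s}a_i$. Otherwise we use (ii) with $d_0=a_j$:

- If $j<N$, take the first $j\wedge n$ coordinates of Prior I.
- If $2^gN\le j<2^{g+1}N$, take group $g$ of Prior II.

In both cases $h'\ge j/40000$. For large $C$, this gives $h'\ge e^{10}s$ and $\log(h'/s)\ge c\log(ej/s)$. Choosing the construction with the largest bound proves (A.7).

Finally, if $p\le2N$, then $\gamma=1$ and all $a_j=1$. Take $\Sigma=I_p$ and $\eta=\sqrt n\beta$. Then (A.12) holds without restriction, for a single group of $p$ coordinates with $d_j=1$, and (i)–(iii) again give (A.7). □
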